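# The Exact Worst-Case Error of the Gaussian Reverse Step in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers replace each reverse transition by a Gaussian. For a set of $N$ training samples, Zhang, Yin, Li and Xie bounded the resulting $L^1$ error by $C\sqrt{\sigma_{s|t}}$ and $C\sqrt{\alpha_s}$, with constants that depend on the data. We determine the worst case of this approximation.

Suppose a step multiplies the signal-to-noise ratio by $1+\delta$, and the dimension is large compared with $\log N$. Then the largest expected Kullback–Leibler error over all training sets is asymptotic to
$$\sqrt{2\log N}\;\Psi\big(\delta\sqrt{(\log N)/2}\big)$$
for an explicit function $\Psi$, uniformly in the time and the step size. For short steps this equals $\delta^2(\log N)^{3/2}/(4\sqrt\pi)$ to leading order, whereas the earlier dimension-free bound had order $\delta^2(\log N)^2$. We also find the sharp order when the Gaussian may have any mean and covariance. Finally, for the standard Gaussian step we find the sharp order for every dimension, sample size and data radius, including at the singular time $t=1$.

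## 1. Introduction

Diffusion models generate data by reversing a noising process [2, 3, 4]. The exact reverse transition is a mixture with one Gaussian component per training sample, but the sampler uses a single Gaussian. Zhang et al. [1] justified this replacement with two estimates. For fixed $s$ and $t$ close to $s$, the $L^1$ error of the step from $t$ to $s$ is $O(\sqrt{\sigma_{s|t}})$. Near the singular time $t=1$, it is $O(\sqrt{\alpha_s})$. A remark in their appendix raises the first exponent to $2/3$.

These estimates do not say how long a step may be. Their constants grow with the diameter of the data, and the first constant diverges as $s\to0$. Later work gives bounds without these defects for the expected Kullback–Leibler (KL) error. For $N$ samples in $\mathbb R^d$ and a relative increase $\delta$ of the signal-to-noise ratio (SNR), the best bounds we know [5, 6, 7] combine to
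$$C\min\{\delta^2(\log N)^2,\ \delta\log N,\ \delta^2d^{3/2}\}.$$
The power $d^{3/2}$ is optimal when $N$ is unrestricted [7]. Image data, however, have $d\gg\log N$, and in this regime the display is not sharp.

In this paper we compute the worst-case error for $d\gg\log N$, including its leading constant, for every step size. The proof writes the slope of the denoising error as a correlation between the squared residual and the martingale part of the log posterior weight of the true sample. Because a posterior weight is at most one, this martingale has quadratic variation at most about $2\log N$, whatever the geometry of the data. It can therefore be compared with a single Gaussian variable. Random binary data attain the resulting bound.

As a consequence, the KL error vanishes for all training sets exactly when $\delta=o((\log N)^{-3/4})$. In high dimension, learning the optimal covariance at every state does not move this threshold.

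## 2. Related Work

### 2.1. Reverse process approximation

The expected KL error of a Gaussian step is an integral of differences of the minimum mean-square error (MMSE). This identity is due to Reeves and Pfister [8]; see also [5, 9]. Aghapour, Bayraktar and Zhang [5] bound the slope of the MMSE by a squared entropy, and Aghapour and Bayraktar [6] bound the MMSE itself by the entropy.

The closest work is that of Gao and Jiao [7]. They show that the worst normalized slope over all laws on $\mathbb R^d$ has order $d^{3/2}$. Dytso et al. [10] had identified the corresponding transition width $d^{-1/2}$. These scales reflect the fluctuations of the squared norm of $d$-dimensional noise, so they give no dimension-free estimate.

Bounds summed over a whole trajectory [6, 11] concern a different quantity, since one data set cannot be worst at every noise level. We make no claim about total iteration complexity.

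### 2.2. Singularities and collapse

Besides the endpoint singularities studied in [1], the reverse process has an interior collapse time, at which the posterior settles on one training sample [12]. In statistics this is the all-or-nothing transition [13].

Our lower bounds place the step at this time. They use orthogonal signals and random codes, whose Gaussian transition windows are classical in information theory [14]. Codebooks also give lower bounds for diffusion models in [7, 15]. Our upper bound shows that no other arrangement of $N$ points is worse.

## 3. Method

We first fix notation, then state the error bounds, and finally specialize them to the two singular times. All proofs are in the appendix.

### 3.1. Preliminaries

Let $Y$ take the values $y_1,\dots,y_N\in\mathbb R^d$ with probabilities $\pi_i$. The setting of [1] is $\pi_i=1/N$. For $N\ge2$, write $\mathcal D(d,N,R)$ for the laws with at most $N$ atoms in the ball $\{|y|\le R\}$ of $\mathbb R^d$. We omit $R$ when the radius is unrestricted. Throughout, $n=\log N$. The constants $c,C$, and those implicit in $\asymp$, are universal.

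The forward process is $x_t\sim\mathcal N(\alpha_tY,\sigma_t^2I)$, where $\alpha_t^2+\sigma_t^2=1$ and $\alpha_t$ decreases strictly from $1$ to $0$. For $0<s<t\le1$, put
$$\alpha_{t|s}=\alpha_t/\alpha_s,\qquad \sigma_{s|t}^2=(1-\alpha_{t|s}^2)\sigma_s^2/\sigma_t^2.$$
The SNR, its increment and its relative increment are
$$\gamma_t=\frac{\alpha_t^2}{\sigma_t^2},\qquad h=\gamma_s-\gamma_t=\frac{\alpha_s^2\sigma_{s|t}^2}{\sigma_s^4},\qquad \delta=\frac h{\gamma_t}\quad(t<1).$$

Let $w_i$, $\bar y$ and $A$ be the posterior weights, mean and covariance of $Y$ given $x_t$. In the variable $(x_s-\alpha_{t|s}\sigma_s^2x_t/\sigma_t^2)/\sigma_{s|t}$, the exact reverse kernel and the Gaussian kernel of [1] are
$$p(\cdot|x_t)=\sum_iw_i\,\mathcal N(\sqrt h\,y_i,I),\qquad \tilde p(\cdot|x_t)=\mathcal N(\sqrt h\,\bar y,I).\tag{1}$$
We study three errors, none of which is affected by this change of variable:
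$$\Delta(x_t)=\int|p-\tilde p|,\qquad \mathcal K=\mathbb E\,\mathrm{KL}(p\|\tilde p),\qquad \mathcal K^*=\mathbb E\inf_{q\ \text{Gaussian}}\mathrm{KL}(p\|q).$$
The expectations are over the forward marginal of $x_t$. In $\mathcal K^*$, both the mean and the full covariance of $q$ may depend on $x_t$.

### 3.2. Error bound estimation

We begin with the optimal form of the pointwise estimates in [1]. It follows from a standard Taylor argument; see [16] for related asymptotics.

**Proposition 1 (Error Bound at Every State).** *For data in $\mathcal D(d,N,R)$, all $0<s<t\le1$ and all $x_t$,*
$$\Delta(x_t)\le\sqrt{\frac2{\pi e}}\;h\operatorname{tr}A\le\sqrt{\frac2{\pi e}}\;\frac{R^2\alpha_s^2\sigma_{s|t}^2}{\sigma_s^4}.$$
*The ratio of the two outer expressions can tend to one as $h\to0$.*

Since $\sigma_{s|t}\le\sigma_s$, both exponents $1/2$ in [1] improve to $2$. The bound still depends on $R$ and on $\sigma_s^{-1}$. Our main result removes this dependence by averaging over $x_t$.

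Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set
$$\Psi(b)=\sup_{z\in\mathbb R}\int_0^b\big[\Phi(z)-\Phi(z-y)\big]\,dy .$$
This function is continuous and positive for $b>0$. It satisfies $\Psi(b)\sim b^2/(2\sqrt{2\pi})$ as $b\to0$ and $\Psi(b)\sim b$ as $b\to\infty$. Hence $\Psi(b)\asymp\min\{b,b^2\}$.

**Proposition 2 (Exact Error Estimated by $\log N$).** *Let $N\to\infty$ and $d/n\to\infty$. Uniformly over noise schedules and over $0<s<t<1$,*
$$\sup_{\mathcal D(d,N)}\mathcal K=(1+o(1))\,\sqrt{2n}\;\Psi\big(\delta\sqrt{n/2}\big).\tag{2}$$
*The upper bound holds uniformly in $d$, without any condition on it. The lower bound is attained by equally weighted samples.*

In particular,
$$\sup\mathcal K\sim\frac{\delta^2n^{3/2}}{4\sqrt\pi}\quad\text{if }\delta\sqrt n\to0,\qquad\qquad \sup\mathcal K\sim\delta n\quad\text{if }\delta\sqrt n\to\infty.$$

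One might suspect that this error comes from the fixed covariance of $\tilde p$. The next result shows that this is so only for very short steps.

**Proposition 3 (Error of the Best Gaussian).** *If $d\ge N$ and $0<\delta\le1$, then*
$$\sup_{\mathcal D(d,N)}\mathcal K^*\asymp\min\{\delta^3n^{5/2},\ \delta^2n^{3/2},\ \delta n\}.$$
*If moreover $\delta n\to\infty$, then (2) holds with $\mathcal K^*$ in place of $\mathcal K$. The upper bounds hold for every $d$.*

At $t=1$ we have $\gamma_t=0$, so Propositions 2 and 3 do not apply. Keeping track of the radius gives one formula for all times.

**Proposition 4 (Error Bound at All Time Steps).** *Let $d\ge1$, $N\ge2$, $0<R<\infty$ and $0<s<t\le1$. Put*
$$v=\min\Big\{R^2,\frac{\min(d,n)}{\gamma_t}\Big\},\qquad a=hv,\qquad k=\gamma_tv,$$
*with $v=R^2$ at $t=1$. Then*
$$\sup_{\mathcal D(d,N,R)}\mathcal K\asymp\min\Big\{a,\frac{a^2}{\sqrt{1+k}}\Big\}.$$

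These results also control the $L^1$ error used in [1].

**Corollary 1.** *In the setting of Proposition 4, $(\mathbb E\Delta^2)^{1/2}\le Ca(1+k)^{-1/4}$. For $t<1$ this is at most $C\delta\min(d,n)^{3/4}$. If $d\ge N$ and $\delta\le1/n$, then*
$$\sup_{\mathcal D(d,N)}(\mathbb E\Delta^2)^{1/2}\asymp\delta n^{3/4},\qquad \sup_{\mathcal D(d,N)}\mathbb E\Delta\ge c\,\delta n^{2/3}.$$

The power $3/2$ extends to continuous data, for which the sum in (1) becomes an integral.

**Corollary 2.** *Let $t<1$. If the support of $Y$ is covered by $N\ge2$ balls of radius $\varepsilon$, then*
$$\mathcal K\le C\delta^2(\log N+\gamma_t\varepsilon^2)^{3/2}.$$
*If $Y$ has finitely many atoms, then $\mathcal K\le C\delta^2(1+H_{1/2})^{3/2}$, where $H_{1/2}=2\log\sum_i\sqrt{\pi_i}$.*

The corresponding dependence in [5] is $H_{1/2}^2$.

### 3.3. The singular time steps

#### 3.3.1. The singularity at $t=1$

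At $t=1$, the kernel $\tilde p$ in the original variable is $\mathcal N(\alpha_s\mathbb EY,\sigma_s^2I)$. This is the law of the initial SingDiffusion step of [1] with an exact mean predictor. By Proposition 4, its worst KL error has order $\min\{a,a^2\}$ with $a=R^2\alpha_s^2/\sigma_s^2$, for all $d$ and $N$. Thus the initial step is accurate for all data of radius $R$ exactly when $R\alpha_s/\sigma_s$ is small.

#### 3.3.2. The singularity at $t=0$

Formula (2) depends on the times only through $\delta$, so it does not deteriorate as $s\to0$. It also shows that a small value of $t-s$ is not enough. If $\sigma_t^2\sim ct$, the step from $2/T$ to $1/T$ has $\delta\to1$. Its worst-case error is then about $\log N$, however large $T$ is. The worst data set here depends on $T$.

At $s=0$, the Gaussian kernel is a point mass, while the exact kernel charges every sample. The KL error is therefore infinite whenever two samples differ.

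## 4. Conclusion

We have found the exact asymptotic worst-case KL error of a Gaussian reverse step on $N$ training samples. We have also found the sharp order for the best Gaussian, and the sharp order for the standard step at all times $0<s<t\le1$.

One gap remains. For the $L^1$ error with $\delta\le1/\log N$, the exponent $3/4$ of $\log N$ is sharp in root mean square. For the mean, we have only placed the exponent between $2/3$ and $3/4$.

## Appendix A. The reverse process indexed by SNR

Let $Y$ be bounded, let $B$ be an independent Brownian motion, and put $\theta_r=rY+B_r$. The pair $(Y,\theta_{\gamma_t})$ has the law of $(Y,\alpha_tx_t/\sigma_t^2)$. Let $\mathcal F_r$ be the filtration of $\theta$, and let $\mathcal G_r=\sigma(Y)\vee\mathcal F_r$.

The posterior of $Y$ given $\mathcal F_r$ depends only on $\theta_r$. Write $m_r,A_r,T_r$ for its mean, covariance and centered third-moment tensor. The Jacobian of $m_r$ with respect to $\theta_r$ is $A_r$. Put
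$$u_r=Y-m_r,\qquad M(r)=\mathbb E|u_r|^2,\qquad \chi(r)=\mathbb E\operatorname{tr}A_r^2,\qquad \mathcal I(r)=I(Y;\theta_r).$$

We use the standard filtering equations [17, 18]. The process $dW_r=d\theta_r-m_r\,dr$ is an $\mathcal F$-Brownian motion, and
$$dw_i=w_i\langle y_i-m_r,dW_r\rangle,\qquad dA_r=T_r\,dW_r-A_r^2\,dr.\tag{3}$$
The I-MMSE formula [19], and Itô's formula applied to (3), give
$$\mathcal I'=M/2,\qquad M'=-\chi,\qquad \chi'=\mathbb E\|T\|_F^2-2\,\mathbb E\operatorname{tr}A^3.\tag{4}$$
In particular, $rM(r)\le2\mathcal I(r)\le2n$ for data with at most $N$ atoms.

Replacing $Y$ by $\sqrt\gamma\,Y$ moves SNR $\gamma$ to SNR $1$. It multiplies $M$ by $\gamma$ and $\chi$ by $\gamma^2$, and it preserves the three errors at a given $\delta$. We call this operation *rescaling*.

## Appendix B. Proofs

**Lemma 1** (cf. [8]). *Define*
$$K(\gamma,h)=\frac12\int_0^h[M(\gamma)-M(\gamma+r)]\,dr=\frac12\int_0^h(h-r)\chi(\gamma+r)\,dr.$$
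*Then $\mathcal K=K(\gamma_t,h)$. Moreover $\mathcal K-\mathcal K^*=\frac12\mathbb E\operatorname{tr}g(hA)$, where $g(x)=x-\log(1+x)$.*

**Proof.** Given $x_t$, the posterior average of $\mathrm{KL}(\mathcal N(\sqrt hY,I)\|\tilde p)$ is $\frac h2\operatorname{tr}A$. It also equals $\mathrm{KL}(p\|\tilde p)$ plus the mutual information between $Y$ and the new observation. By the chain rule, this information has mean $\mathcal I(\gamma_t+h)-\mathcal I(\gamma_t)$. Now (4) gives the first claim.

The best Gaussian matches the mean and the covariance $I+hA$ of $p$. Subtracting the two Gaussian cross-entropies gives the second claim. ∎

The upper bounds rest on the following integration by parts.

**Lemma 2.** *Let $0\le r_0<1$, and let $c_r$ be $\mathcal F$-progressive with $\mathbb E\int_{r_0}^1|c_r|^2dr<\infty$. Then*
$$(1-r_0)\,\chi(1)=-\frac12\,\mathbb E\Big[|u_1|^2\int_{r_0}^1\langle Y-c_r,dB_r\rangle\Big].$$

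**Proof.** For fixed $Y$, the variable $|u_1|^2$ is a bounded smooth function of $B_1$, with bounded gradient $-2A_1u_1$. The Clark–Ocone formula [20] therefore reads
$$|u_1|^2=\mathbb E[|u_1|^2\mid Y]-2\int_0^1\big\langle\mathbb E[A_1u_1\mid\mathcal G_r],dB_r\big\rangle .$$
By the Itô isometry, the right side of the claim equals $\int_{r_0}^1\mathbb E\langle Y-c_r,A_1u_1\rangle\,dr$.

Write $Y-c_r=u_1+(m_1-c_r)$. The second term is $\mathcal F_1$-measurable. Given $\mathcal F_1$, the vector $u_1$ has mean zero and covariance $A_1$. Hence the integrand is $\mathbb E\operatorname{tr}A_1^2$. ∎

**Lemma 3.** *Let $r>0$.*

1. *For data in $\mathcal D(d,N,R)$, we have $r^2\chi(r)\le C\min\{d,n,rR^2\}^{3/2}$.*
2. *If $N$ balls of radius $\varepsilon$ cover the support, then $r^2\chi(r)\le C(n+r\varepsilon^2)^{3/2}$.*
3. *For data with at most $N$ atoms, $\mathbb Ee^{r|u_r|^2/8}\le e^{H_{1/2}}\le N$ and $r^2\chi(r)\le C(1+H_{1/2})^{3/2}$.*

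**Proof.** Rescale to $r=1$. Let $\hat c$ be any estimator based on $\theta_{1/2}$, and put $\eta=Y-\hat c$. Since $u_1=\eta-\mathbb E[\eta|\mathcal F_1]$, we have $\|u_1\|_3\le2\|\eta\|_3$.

Apply Lemma 2 with $r_0=1/2$ and $c_r=\hat c$. The increment $B_1-B_{1/2}$ is independent of $\eta$, and a $\mathcal N(0,1/2)$ variable has $L^3$ norm below one. Hölder's inequality gives
$$\chi(1)\le\|u_1\|_3^2\,\|\langle\eta,B_1-B_{1/2}\rangle\|_3\le4\,\mathbb E|Y-\hat c|^3.\tag{5}$$

Write $X=2\theta_{1/2}=Y+\sqrt2Z$, with $Z$ standard Gaussian. The choices $\hat c=0$ and $\hat c=X$ give the bounds $4R^3$ and $Cd^{3/2}$.

For part 2, let $\hat c$ be the center nearest to $X$, and let $c_0$ be the center nearest to $Y$. From $|X-\hat c|\le|X-c_0|$ we get $|\hat c-c_0|^2\le2\langle X-c_0,\hat c-c_0\rangle$. Therefore
$$|Y-\hat c|\le3\varepsilon+2\sqrt2\max_j|\langle Z,\omega_j\rangle|,$$
where the $\omega_j$ are at most $N$ unit vectors determined by $Y$. The maximum has third moment at most $Cn^{3/2}$. This proves part 2, and the case $\varepsilon=0$ completes part 1.

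For part 3, let $p_i$ be the density of $\mathcal N(y_i,I)$. Let $J$ be the index of $Y$, and let $J'$ be a conditionally independent posterior draw. Since $\sum_l\pi_lp_l\ge\sqrt{\pi_ip_i\pi_jp_j}$,
$$\mathbb P(J=i,J'=j)=\int\frac{\pi_ip_i\,\pi_jp_j}{\sum_l\pi_lp_l}\le\sqrt{\pi_i\pi_j}\;e^{-|y_i-y_j|^2/8}.$$
Jensen's inequality now gives
$$\mathbb Ee^{|u_1|^2/8}\le\mathbb Ee^{|y_J-y_{J'}|^2/8}\le\Big(\sum_i\sqrt{\pi_i}\Big)^2\le N.$$
At SNR $1/2$ this implies $\mathbb E|u_{1/2}|^3\le C(1+H_{1/2})^{3/2}$. Take $\hat c=m_{1/2}$ in (5). ∎

Let $U(x)=\varphi(\Phi^{-1}(x))$, with $U(0)=U(1)=0$. This function is uniformly continuous on $[0,1]$. The next lemma is the sharp form of Lemma 3.

**Lemma 4.** *There are numbers $\varepsilon_N\to0$ such that every law with at most $N$ atoms, in any dimension, satisfies*
$$r^2\chi(r)\le\sqrt2\,n^{3/2}\Big[U\Big(\frac{rM(r)}{2n}\Big)+\varepsilon_N\Big]\qquad\text{for all }r>0.$$

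**Proof.** Rescale so that the SNR in question is $1$. Define
$$S_r=\int_0^r\langle u_q,dB_q\rangle,\qquad V_r=\int_0^r|u_q|^2dq,\qquad S=S_1,\qquad V=V_1.$$
Lemma 2 with $r_0=0$ and $c_r=m_r$ gives
$$\chi(1)=-\tfrac12\,\mathbb E[S|u_1|^2].\tag{6}$$

*Step 1: $V$ is at most about $2n$.* Since $dW=u\,dr+dB$, equation (3) gives $d\log w_J=dS+\frac12dV$. As $w_J\le1$,
$$S+V/2\le\log(1/\pi_J).$$
Taking expectations gives $\mathbb ES^2=\mathbb EV\le2n$. Also $\mathbb P(\log(1/\pi_J)>n+x)\le e^{-x}$. Hence
$$\|(V-2n)_+\|_2\le C\sqrt n,\qquad \|V\|_2\le Cn.\tag{7}$$

*Step 2: $|u_1|^2$ is at most about $2n$.* Put $D=\int_0^1(m_1-m_r)\,dr$. Expanding $u_r=u_1+(m_1-m_r)$ shows that
$$|u_1|^2\le V-2\langle D,u_1\rangle.$$
Since $D=\mathbb E[\int_0^1u_r\,dr\mid\mathcal F_1]$, we have $|D|^2\le\mathbb E[V|\mathcal F_1]$. By (7) and Lemma 3,
$$\mathbb E\langle D,u_1\rangle^2=\mathbb E\langle D,A_1D\rangle\le\|V\|_2\sqrt{\chi(1)}\le Cn^{7/4}.$$
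Thus $\|(|u_1|^2-2n)_+\|_2\le Cn^{7/8}$. With $f=\min\{|u_1|^2/(2n),1\}$, this says
$$\big\||u_1|^2-2nf\big\|_2\le Cn^{7/8},\qquad \Big|\mathbb Ef-\frac{M(1)}{2n}\Big|\le Cn^{-1/8}.\tag{8}$$

*Step 3: comparison with a Gaussian.* Let $\tau=\inf\{r:V_r\ge2n\}\wedge1$. By (7),
$$\mathbb E(S-S_\tau)^2=\mathbb E(V-2n)_+\le C\sqrt n.$$
Take an independent standard normal variable $G'$, and set
$$G=\big(S_\tau+\sqrt{2n-V_\tau}\,G'\big)/\sqrt{2n}.$$
For real $\lambda$, the martingale $\exp(\mathrm i\lambda S_r+\lambda^2V_r/2)$ is bounded up to time $\tau$. It follows that $\mathbb Ee^{\mathrm i\lambda\sqrt{2n}G}=e^{-n\lambda^2}$, so $G$ is standard normal.

Among $[0,1]$-valued variables of a given mean, $\mathbb E[-Gf]$ is maximized by the indicator of a lower tail of $G$. Therefore
$$\mathbb E[-S_\tau f]=\sqrt{2n}\,\mathbb E[-Gf]\le\sqrt{2n}\,U(\mathbb Ef).$$
Combining this with (6) and (8),
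$$\chi(1)\le n\,\mathbb E[-S_\tau f]+n\|S-S_\tau\|_2+Cn^{7/8}\|S\|_2\le\sqrt2\,n^{3/2}U(\mathbb Ef)+Cn^{11/8}.$$
The second estimate in (8) and the uniform continuity of $U$ finish the proof. ∎

From now on, write
$$b=\delta\sqrt{n/2},\qquad \gamma(y)=1+y\sqrt{2/n},\qquad \rho(y)=\frac{M(\gamma(y))}{2n}.$$
The function $\rho$ is nonincreasing. For $\gamma=\gamma(y_0)$, Lemma 1 becomes
$$K(\gamma,\delta\gamma)=\sqrt{2n}\int_0^{\gamma b}[\rho(y_0)-\rho(y_0+y)]\,dy.\tag{9}$$

**Lemma 5.** *Consider a sequence of possibly random data sets with $N\to\infty$, and average $M$ and $K$ over the data set. If $\rho(y)\to\Phi(-y)$ for every real $y$, then, uniformly in $\delta>0$,*
$$\sup_{1/2\le\gamma\le2}K(\gamma,\delta\gamma)\ge(1-o(1))\sqrt{2n}\,\Psi(b).$$

**Proof.** By monotonicity, $\rho$ converges locally uniformly. It suffices to treat subsequences along which $b\to b_\infty\in[0,\infty]$.

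If $0<b_\infty<\infty$, take $y_0=-z$ in (9). The integral tends to $\int_0^{b_\infty}[\Phi(z)-\Phi(z-y)]\,dy$, and we optimize over $z$.

If $b_\infty=\infty$, take $y_0=-z<0$. For $y\ge2z$, the integrand is at least $\Phi(z)-\Phi(-z)-o(1)$. Then let $z\to\infty$.

If $b_\infty=0$, average (9) over $y_0\in[0,\epsilon]$, where $\gamma\ge1$. For $0\le y\le b$,
$$\int_0^\epsilon[\rho(y_0)-\rho(y_0+y)]\,dy_0=\int_0^y\rho-\int_\epsilon^{\epsilon+y}\rho\ \ge\ y\,[\rho(b)-\rho(\epsilon)].$$
So the average is at least $\sqrt{2n}\,\frac{b^2}{2\epsilon}\,[\Phi(0)-\Phi(-\epsilon)-o(1)]$. Then let $\epsilon\to0$. ∎

**Lemma 6.** *Let $N\to\infty$ and $d/n\to\infty$. There is $P\sim2n/d$ such that $N$ independent uniform points of $\{\pm\sqrt P\}^d$, with equal weights, satisfy the hypothesis of Lemma 5.*

**Proof.** This is the usual random coding computation. Let $F(x)$ be the mutual information of a uniform sign at SNR $x$. By (4), $F$ is continuously differentiable and $F'(0)=1/2$. Choose $P$ with $d\cdot F(P)=n$, so that $P\sim2n/d$.

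Fix $\gamma=\gamma(y)$. Let $q$ be the density of $\theta_\gamma$ when the signal is uniform on the whole cube. Put
$$\iota_j=\log\frac{p(\theta_\gamma|y_j)}{q(\theta_\gamma)},\qquad \iota=\iota_J,\qquad L=\frac1N\sum_je^{\iota_j}.$$
The averaged mutual information is $\mathcal I=\mathbb E\log(Nw_J)$, and $Nw_J=e^\iota/L\le N$.

Given $J,y_J,\theta_\gamma$, each $e^{\iota_j}$ with $j\ne J$ has mean one. Jensen's inequality gives
$$\mathcal I\ge n-\mathbb E\log(1+e^{n-\iota})\ge\mathbb E\min(\iota,n)-\log2.$$
Conversely, $\log(Nw_J)\le\min(\iota,n)+1/L$. Given the data set, $\theta_\gamma$ has density $Lq$, so $\mathbb E[1/L]=1$. Hence
$$|\mathcal I-\mathbb E\min(\iota,n)|\le1.$$

Now $\iota=\sum_{l\le d}(\xi_l-\log\cosh\xi_l)$, where the $\xi_l\sim\mathcal N(\gamma P,\gamma P)$ are independent. Since $0\le\log\cosh\xi\le\xi^2/2$, the sum of the $\log\cosh$ terms has variance $O(P^2d)=o(n)$. Also
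$$\mathbb E\iota=d\cdot F(\gamma P)=n+(y+o(1))\sqrt{2n}.$$
Thus $(\iota-n)/\sqrt{2n}=G+y+o(1)$ in $L^2$, with $G$ standard normal. It follows that
$$\frac{\mathcal I(\gamma(y))-n}{\sqrt{2n}}\longrightarrow\mathbb E\min(G+y,0).$$
The left side is concave in $y$, with derivative $\rho(y)$. The limit has derivative $\Phi(-y)$. Concavity therefore gives $\rho(y)\to\Phi(-y)$. ∎

**Lemma 7.** *Let $y_i=\sqrt{2n}\,e_i\in\mathbb R^N$, with equal weights. Consider a step of relative size $\delta$ from SNR $\gamma$, and put $\ell=\sqrt{2n\gamma}$ and $\kappa=\delta\ell^2$.*

1. *The hypothesis of Lemma 5 holds.*
2. *If $\kappa\ge1$, then $\mathcal K-\mathcal K^*\le2\kappa(1+\log(1+\kappa))/\ell$.*
3. *Let $\gamma=1$. With probability at least $c/\sqrt n$, some $w_j$ lies in $[1/4,1/3]$. On this event, $\Delta\ge c\kappa$ if $\kappa\le2$. On the same event, $\inf_q\mathrm{KL}(p\|q)\ge c(\kappa_0)\kappa^3$ if $\kappa\le\kappa_0$, where $q$ ranges over Gaussians.*

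**Proof.** We have $hA=\kappa(\operatorname{diag}w-ww^{\mathsf T})$. For any bounded $\psi$, we also have $\mathbb E\sum_jw_j\psi(w_j)=\mathbb E\psi(w_J)$. In particular, $M=2n\,\mathbb E(1-w_J)$. With independent standard normal variables $Z_j$,
$$\log\frac{w_J}{1-w_J}=\ell(Z_J+\zeta),\qquad \zeta=\ell-\frac1\ell\log\sum_{j\ne J}e^{\ell Z_j},\tag{10}$$
and $\zeta$ is independent of $Z_J$.

(1) For $\gamma=\gamma(y)$, we have $\ell=\sqrt{2n}+y+o(1)$. The quantity $\ell^{-1}\log\sum_{j\ne J}e^{\ell Z_j}$ is at least $\max_{j\ne J}Z_j=\sqrt{2n}+o_{\mathbb P}(1)$. By Markov's inequality, it is at most $n/\ell+\ell/2+o_{\mathbb P}(1)=\sqrt{2n}+o_{\mathbb P}(1)$. So $\zeta\to y$ in probability, and $\mathbb E(1-w_J)\to\Phi(-y)$.

(2) The function $g$ is increasing on $[0,\infty)$, and $g(x)\le\min(x,x^2)$. If $\max_jw_j\le1/2$, use $hA\preceq\kappa\operatorname{diag}w$. Otherwise use $\operatorname{tr}(hA)\le2\kappa(1-\max_jw_j)$. In both cases,
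$$\operatorname{tr}g(hA)\le4\kappa\sum_jw_j\min(1-w_j,\kappa w_j).$$
By (10), the density of $w_J$ is at most $1/(\ell w(1-w))$. Moreover,
$$\int_0^1\frac{\min(1-w,\kappa w)}{w(1-w)}\,dw=\kappa\log(1+1/\kappa)+\log(1+\kappa)\le1+\log(1+\kappa).$$
Lemma 1 gives the claim.

(3) For large $N$, we have $|\zeta|\le1$ with probability at least $1/2$. Then (10) gives $\mathbb P(w_J\in[1/4,1/3])\ge c/\ell$. For each of the finitely many remaining $N$, this probability is positive.

Suppose $w=w_j\in[1/4,1/3]$. Projecting onto coordinate $j$ can only decrease either error. After centering, the exact marginal $\mu$ is the law of $X+Z$, where $X=\sqrt\kappa\,(\mathrm{Bernoulli}(w)-w)$ and $Z$ is an independent standard normal variable. Testing against the cosine gives, for $\kappa\le2$,
$$\Delta\ge e^{-1/2}\,\mathbb E(1-\cos X)\ge c\kappa.$$

The best Gaussian $\nu$ for $\mu$ is centered and has the same variance. The third moments of $\mu$ and $\nu$ differ by $\kappa^{3/2}w(1-w)(1-2w)\ge c\kappa^{3/2}$. By Cauchy–Schwarz,
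$$c\kappa^3\le2\Big(\int x^6d\mu+\int x^6d\nu\Big)\int\big(\sqrt{d\mu}-\sqrt{d\nu}\big)^2\le C(\kappa_0)\,\mathrm{KL}(\mu\|\nu).\qquad∎$$

### Proof of Proposition 1

Let $\varphi_d$ be the standard Gaussian density on $\mathbb R^d$. Its second derivative in any unit direction has $L^1$ norm $4\varphi(1)$. Taylor's formula gives
$$\|\varphi_d(\cdot-z)-\varphi_d+\langle z,\nabla\varphi_d\rangle\|_1\le2\varphi(1)|z|^2 .$$
Average over $z=\sqrt h(y_i-\bar y)$ with weights $w_i$. The linear term vanishes, $2\varphi(1)=\sqrt{2/(\pi e)}$, and $\operatorname{tr}A\le R^2$. This proves both inequalities.

For the equally weighted points $\pm Re_1$ and $x_t=0$, we have $p-\tilde p=\frac12hR^2\partial_1^2\varphi_d+O(h^2R^4)$ in $L^1$. This proves sharpness. ∎

### Proof of Proposition 2

For the lower bound, apply Lemmas 5 and 6. Choose $\gamma$, choose a data set whose error is at least the average, and rescale it so that SNR $\gamma$ becomes $\gamma_t$.

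For the upper bound, rescale to $\gamma_t=1$. Take any sequence of data sets and steps with $N\to\infty$. Passing to a subsequence, assume $b\to b_\infty\in[0,\infty]$. For $y\ge0$ we have $0\le\rho\le1$. Lemma 4 gives
$$0\le-\rho'(y)=\frac{\chi(\gamma(y))}{\sqrt2\,n^{3/2}}\le U(\rho(y))+o(1),\tag{11}$$
uniformly for bounded $y\ge0$. We use (9) with $y_0=0$.

If $b_\infty=\infty$, the bound $\mathcal K\le\sqrt{2n}\,b$ suffices. If $b_\infty=0$, then $U\le1/\sqrt{2\pi}$ gives $\mathcal K\le(1+o(1))\sqrt{2n}\,b^2/(2\sqrt{2\pi})$, which also suffices.

Otherwise, by Arzelà–Ascoli, a further subsequence of $\rho$ converges uniformly on $[0,b_\infty+1]$ to a Lipschitz function $\rho_\infty$. By (11), $0\le-\rho_\infty'\le U(\rho_\infty)$ almost everywhere. Hence $\Phi^{-1}(\rho_\infty)$ is $1$-Lipschitz on the interval where $0<\rho_\infty<1$.

By continuity, $\rho_\infty$ is therefore identically $0$, identically $1$, or everywhere in $(0,1)$. In the last case, $\rho_\infty(y)\ge\Phi(z-y)$ with $z=\Phi^{-1}(\rho_\infty(0))$. In every case,
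$$\int_0^{b_\infty}[\rho_\infty(0)-\rho_\infty(y)]\,dy\le\Psi(b_\infty).$$
The sequence was arbitrary, so the upper bound is uniform. ∎

### Proof of Proposition 3

*Upper bounds.* Rescale to $\gamma_t=1$, so that $h=\delta$. Lemmas 1 and 3 and the bound $M(1)\le2n$ give
$$\mathcal K^*\le\mathcal K\le C\min\{\delta^2n^{3/2},\delta n\}.$$

For the remaining bound, let $u_r'$ be a conditionally independent copy of $u_r$ given $\mathcal F_r$, and put $Q_r=\langle u_r,u_r'\rangle$. Then
$$\mathbb EQ_r^2=\chi(r),\qquad \mathbb EQ_r^3=\mathbb E\|T_r\|_F^2,\qquad \mathbb E\operatorname{tr}A_r^3\le\mathbb E(\operatorname{tr}A_r^2)^{3/2}\le\mathbb E|Q_r|^3.$$
Since $2|Q_1|\le|u_1|^2+|u_1'|^2$, Lemma 3 gives $\mathbb Ee^{|Q_1|/8}\le N$. Splitting at $|Q_1|=16n$,
$$\mathbb E|Q_1|^3\le16n\,\chi(1)+Ce^{-n}\,\mathbb Ee^{|Q_1|/8}\le Cn^{5/2}.$$
By rescaling, the same bound holds for all $r\ge1$. Thus (4) gives $\chi(1+r)\le\chi(1)+Crn^{5/2}$, and so
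$$\mathcal K\le\tfrac14\delta^2\chi(1)+C\delta^3n^{5/2}.$$
Since $g(x)\ge x^2/2-x^3/3$, Lemma 1 gives
$$\mathcal K-\mathcal K^*\ge\tfrac14\delta^2\chi(1)-C\delta^3n^{5/2}.$$
Subtracting yields $\mathcal K^*\le C\delta^3n^{5/2}$.

*Lower bounds.* Suppose $\delta n\to\infty$ and $\delta\le1$, so that $N\to\infty$. Use the data of Lemma 7 at an SNR $\gamma\in[1/2,2]$ supplied by Lemma 5. Then $\kappa\asymp\delta n$, $\kappa\le4n$, and $\sqrt{2n}\,\Psi(b)\asymp\kappa\min\{1,\kappa/\sqrt n\}$. By Lemma 7(2),
$$\frac{\mathcal K-\mathcal K^*}{\sqrt{2n}\,\Psi(b)}\le C\log(2+\kappa)\max\{n^{-1/2},\kappa^{-1}\}\le\frac{C\log(2+\kappa)}{\sqrt\kappa}\to0.$$
With the upper bound of Proposition 2, this proves (2) for $\mathcal K^*$. It also proves the claimed lower bound whenever $\delta n$ exceeds a universal constant.

When $\delta n$ is below that constant, Lemma 7(3) gives $\mathcal K^*\ge c(\delta n)^3/\sqrt n$. ∎

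### Proof of Proposition 4

*Upper bound.* The estimators $0$ and $\theta_r/r$ give $M(r)\le\min\{R^2,d/r\}$. Together with $M(r)\le2n/r$, this yields $\mathcal K\le hM(\gamma_t)/2\le a$.

If $k<\log2$, then $v=R^2$, and $\chi\le R^4$ gives $\mathcal K\le a^2/4$. Otherwise, Lemma 3 gives $\chi(r)\le Cv^{3/2}\gamma_t^{-1/2}$ for all $r\ge\gamma_t$. Hence $\mathcal K\le Ca^2/\sqrt k$.

*Lower bound for large $k$.* Lemmas 5 and 6 hold along every admissible sequence. So there is a universal $C_0\ge5$ with the following property. Whenever $n_0=\log N_0\ge C_0$ and $d\ge C_0n_0$, some $N_0$ points of $\mathbb R^d$ satisfy
$$\gamma_t|y_i|^2\le5n_0,\qquad \mathcal K\ge c\min\{\delta n_0,\delta^2n_0^{3/2}\}.$$
For $k$ above a universal constant $k_0$, take $N_0=\lfloor e^{k/C_0}\rfloor$. Since $k=\min\{d,n,\gamma_tR^2\}$, these data lie in $\mathcal D(d,N,R)$. The claim follows from $n_0\asymp k$ and $a=\delta k$.

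*Lower bound for $k\le k_0$.* Take the equally weighted points $\pm\sqrt v\,e_1$. Then $\chi(r)=v^2\,\mathbb E\operatorname{sech}^4(rv+\sqrt{rv}\,Z)$ with $Z$ standard normal. This is at least $cv^2$ when $rv\le k_0+1$. By Lemma 1,
$$\mathcal K\ge cv^2h\min\{h,1/v\}=c\min\{a^2,a\}.\qquad∎$$

### Proof of the corollaries

The upper bounds in Corollary 1 follow from Proposition 4 and Pinsker's inequality $\mathbb E\Delta^2\le2\mathcal K$. If $\delta\le1/n$, Lemma 7(3) gives $\Delta\ge c\delta n$ with probability at least $c/\sqrt n$. This proves the root-mean-square lower bound. It also proves the bound on the mean when $N$ is bounded.

For large $N$, put $N_0=\lfloor e^{n^{2/3}}\rfloor$. Take the product of $\lfloor n^{1/3}\rfloor$ independent copies of the $N_0$-point data of Lemma 7. This law has at most $N$ atoms and lies in dimension at most $N$. The event of Lemma 7(3) occurs independently in each block, with probability at least $cn^{-1/3}$. So it occurs in some block with probability at least $c$. Projecting onto that block gives $\Delta\ge c\delta n^{2/3}$.

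Corollary 2 follows from parts 2 and 3 of Lemma 3, since $\mathcal K\le\frac14h^2\sup_{r\ge\gamma_t}\chi(r)$. ∎
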